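# Distributionally Robust Regret Optimal Control with Polylogarithmic Memory and in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear-quadratic control over a horizon $T$ when the mean and covariance of the disturbance trajectory are known only to lie in a Euclidean ball and a Schatten-norm ball. The affine policy that minimizes worst-case expected regret has order $T^2$ parameters and feeds back the whole disturbance history. We prove that almost none of this history needs to be stored. For every time-varying system with $n_x$ states, and every nominal covariance whose past and future are correlated through $d$ dimensions, the linear-quadratic regulator augmented with a filter of $O((n_x+d)\log^2(n_xT/\epsilon))$ states is optimal within a factor $1+\epsilon$. The constant is absolute, no stability or conditioning assumption is made, and the squared logarithm cannot be improved. We use this structure to compute near-optimal controllers in time nearly linear in $T$, for all radii and all Schatten norms.

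## 1. Introduction

Classical linear-quadratic control scales well with the horizon. The optimal controller is obtained from one backward pass of a Riccati recursion, and the state it carries does not grow with time. Both properties rely on a known stochastic model of the disturbance. When the model is uncertain, and the adversary may correlate disturbances across time, the worst-case distribution couples all stages and the usual recursion no longer applies.

This difficulty is central to distributionally robust regret optimal control. Al Taha et al. (2023) introduced the problem for Wasserstein ambiguity sets and reduced it to a semidefinite program whose matrix variables grow with the horizon. Al Taha and Bitar (2025) considered norm balls around a nominal mean and covariance. They obtained a convex program with Schatten-norm penalties and proposed a dual method whose iterations require dense eigendecompositions, at a cost cubic in the horizon. Frank–Wolfe methods are available for related worst-case cost problems, with uncorrelated noise (Taşkesen et al., 2025) and with correlated noise (Nylöf et al., 2026).

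Compact controllers are known in special cases. One is the minimization of worst-case regret over norm-bounded disturbances (Sabag et al., 2021; Goel and Hassibi, 2023). Combining an average criterion with a worst-case criterion, however, can force the optimal controller to have infinite order (Megretski, 1994). For time-invariant systems, Kargin et al. (2024) remove the horizon by passing to a stationary limit and then approximate the resulting non-rational controller. Their frequency-domain approach is unavailable for time-varying systems. To our knowledge, it has remained open whether the finite-horizon problem admits compact controllers, or can be solved in time nearly proportional to the horizon.

**Main Contributions:** We answer both questions for the problem of Al Taha and Bitar (2025) with stage costs. Let $d$ bound the rank of the nominal covariance between past and future disturbances.

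1. A controller with $O((n_x+d)\log^2(n_xT/\epsilon))$ internal states is optimal within a factor $1+\epsilon$ (Theorem 1). The bound is independent of the system and cost matrices, the radii, the Schatten exponent, and the eigenvalues of the nominal covariance.
2. The squared logarithm is necessary, already for two states and one input (Theorem 2).
3. A controller that is optimal within a factor $1+\epsilon$ can be computed in $T\cdot\mathrm{poly}(n_x,n_u,d,\kappa,\log T,1/\epsilon)$ operations (Theorem 4). The condition parameter $\kappa$ is at most two for white nominal noise, and at most $N+1$ for the sample covariance of $N$ trajectories, whatever the radii.
4. When the objective is smooth and strongly convex, a second method converges linearly at a rate independent of the horizon, with nearly linear cost per iteration (Theorem 5).

The main tool is an exact identity satisfied by the optimal controller at every cut of the time axis. It expresses the feedback across the cut through an analytic function of the singular values of the future regret operator. This takes the place of analyticity in the frequency variable.

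**Paper Organization:** Sec. 2 states the problem and defines controller memory. Sec. 3 gives the upper and lower bounds on memory. Sec. 4 develops the algorithms, and Sec. 5 concludes. All proofs are in App. A of the supplementary material.

**Notation and Terminology:** We write $\|M\|_s$ for the Schatten $s$-norm, so that $\|M\|_2$ is the Frobenius norm and $\|M\|_\infty$ is the spectral norm. We set $\langle M,M'\rangle:=\mathrm{Tr}(M^\top M')$ and denote the Euclidean norm of a vector by $|x|$. Constants in $O(\cdot)$ and polynomials in $\mathrm{poly}(\cdot)$ are absolute.

## 2. Problem Formulation

Consider the system and cost

$$
x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad J(u,w):=x_T^\top Q_Tx_T+\sum_{t=0}^{T-1}\big(x_t^\top Q_tx_t+u_t^\top R_tu_t\big),
$$

where $x_t\in\mathbb R^{n_x}$ is observed, $u_t\in\mathbb R^{n_u}$, $Q_t\succeq0$, and $R_t\succ0$. The matrices are otherwise arbitrary. Put $w_{-1}:=x_0$ and $w:=(w_{-1},\dots,w_{T-1})\in\mathbb R^n$, where $n:=n_x(T+1)$, and let $m:=n_uT$.

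An $m\times n$ matrix has block rows $t=0,\dots,T-1$ and block columns $j=0,\dots,T$, with column $j$ acting on $w_{j-1}$. The space $\mathcal L$ of *causal* matrices consists of those supported on the blocks with $j\le t$. A causal affine policy has the form $u=Kw+c$ with $K\in\mathcal L$.

### 2.1 Worst-Case Regret as a Matrix Completion Problem

The regret of an input is $\mathcal R(u,w):=J(u,w)-\min_{u'}J(u',w)$. Given a nominal mean $\widehat\mu$, a nominal covariance $\widehat\Sigma\succeq0$, and $p\in[1,\infty]$, the ambiguity set contains all distributions of $w$ whose mean and covariance satisfy

$$
|\mu-\widehat\mu|^2\le r_1,\qquad \|\Sigma-\widehat\Sigma\|_p\le r_2 .
$$

We assume $r:=r_1+r_2>0$ and define $q$ by $1/p+1/q=1$. Let $f^\star$ be the smallest worst-case expected regret of a causal affine policy. A policy is *$\epsilon$-optimal* if its worst-case expected regret is at most $(1+\epsilon)f^\star$.

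We use a standard decomposition of regret (see, e.g., Foster and Simchowitz, 2020). Starting from $P_T:=Q_T$, define

$$
S_t:=R_t+B_t^\top P_{t+1}B_t,\quad L_t:=S_t^{-1}B_t^\top P_{t+1}A_t,\quad \bar A_t:=A_t-B_tL_t,\quad P_t:=Q_t+A_t^\top P_{t+1}\bar A_t .
$$

Let $y_{T-1}:=P_Tw_{T-1}$ and $y_t:=P_{t+1}w_t+\bar A_{t+1}^\top y_{t+1}$. Completing the square at each stage of the dynamic program with known $w$ gives

$$
\mathcal R(u,w)=|v+Uw|^2,\qquad v_t:=S_t^{1/2}(u_t+L_tx_t),\qquad (Uw)_t:=S_t^{-1/2}B_t^\top y_t. \tag{1}
$$

The matrix $U$ is supported on the blocks with $j>t$. Moreover, $u$ is a causal affine function of $w$ if and only if $v$ is.

Let $V\in\mathcal L$ be the linear part of $v$, and put $E:=U+V$. By Al Taha and Bitar (2025, Theorem 2 and its proof), the best offset is given by $v=Vw-E\widehat\mu$, and the resulting worst-case expected regret is

$$
f(E):=\mathrm{Tr}(E\widehat\Sigma E^\top)+r_1\|E\|_\infty^2+r_2\|E\|_{2q}^2 . \tag{2}
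$$

Hence $f^\star=\min\{f(E):E\in U+\mathcal L\}$.

### 2.2 Controller Memory and Nominal Correlation

**Definition 1 (Memory).** A policy has *memory $k$* if it can be implemented as

$$
\eta_t=\mathsf A_t\eta_{t-1}+\mathsf B_tw_{t-1},\qquad u_t=\mathsf D_tx_t+\mathsf C_t\eta_t+c_t,\qquad \eta_t\in\mathbb R^k,\quad \eta_{-1}=0 .
$$

The disturbance $w_{t-1}$ is available at time $t$ because the state is observed.

The *cut* at time $t\in\{0,\dots,T-1\}$ partitions an $m\times n$ matrix as

$$
M=\begin{bmatrix}M_{11}&M_{12}\\ M_{21}&M_{22}\end{bmatrix},
$$

where the first group of rows has indices less than $t$ and the first group of columns has indices at most $t$. For an $n\times n$ matrix, the column partition is used on both sides. Every entry of $M_{21}$ is causal, and no entry of $M_{12}$ is.

The *order* of $M$ is the largest rank of $M_{21}$ over all cuts. By time-varying realization theory (Dewilde and van der Veen, 1998), a causal matrix has order at most $k$ exactly when it is the map $w\mapsto(\mathsf C_t\eta_t)_t$ of a filter with $k$ states. A matrix $E\in U+\mathcal L$ of order $k$ therefore yields a policy with memory $k$ and $\mathsf D_t=-L_t$.

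At the cut $t$, the block $U_{12}$ factors through $y_t$. Thus

$$
\operatorname{rank}E_{12}=\operatorname{rank}U_{12}\le n_x\qquad\text{for all }E\in U+\mathcal L. \tag{3}
$$

Throughout, $d$ is an integer such that $\operatorname{rank}\widehat\Sigma_{21}\le d$ at every cut.

**Remark 1 (Values of $d$).** Temporally uncorrelated nominal noise has $d=0$. Noise generated by a linear time-varying model with $d$ states satisfies the bound, so a first-order autoregression has $d=n_x$. The sample covariance of $N$ trajectories has $d\le N$. Our results concern $d\ll T$. An unstructured $\widehat\Sigma$ takes quadratic time merely to read.

## 3. Memory of Near-Optimal Controllers

**Theorem 1.** *There is an absolute constant $C$ such that, for every instance of the problem in Sec. 2 and every $\epsilon\in(0,1)$, some $\widehat E\in U+\mathcal L$ of order at most*

$$
k_\epsilon:=\big\lceil C(n_x+d)\log^2(n/\epsilon)\big\rceil
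$$

*satisfies $f(\widehat E)\le(1+\epsilon)f^\star$. In particular, there is an $\epsilon$-optimal policy with memory $k_\epsilon$.*

For fixed dimensions and accuracy, this policy has $O(T\log^4T)$ parameters and uses $O(\log^4T)$ operations per time step. The theorem does not assert that old disturbances can be forgotten. Without a stability assumption they may matter over the entire horizon, but a few linear combinations of them suffice.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for every $\epsilon\in(0,c)$, there is an instance with $n_x=2$, $n_u=1$, $d=0$, $p=2$, and $T\le\log^2(1/\epsilon)$ in which every $\epsilon$-optimal affine policy requires memory at least $c\log^2(1/\epsilon)$.*

In these instances $\log(n/\epsilon)=O(\log(1/\epsilon))$, so the bound of Theorem 1 is attained up to a constant factor.

### 3.1 Source of the Low-Rank Structure

The mechanism is easiest to see when $p=2$, $r_1=0$, and $\widehat\Sigma=I$. The optimality condition at a cut is then $(E+\theta EE^\top E)_{21}=0$ for some $\theta>0$, or

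$$
E_{21}\big(I+\theta E_{11}^\top E_{11}+\theta E_{21}^\top E_{21}\big)+\theta E_{22}E_{22}^\top E_{21}=-\theta E_{22}E_{12}^\top E_{11}.
$$

With the coefficients frozen at the optimum, this is a Sylvester equation for $E_{21}$. By (3), its right-hand side has rank at most $n_x$. Solutions of such equations are known to have rapidly decaying singular values (Grasedyck, 2004; Beckermann and Townsend, 2017).

For general $p$, and with mean uncertainty, the optimality condition does not have this two-term form. We instead test it against each singular vector of $E_{22}$. The result, identity (9) in App. A, involves a matrix function of the corresponding singular value, applied to a fixed matrix of rank at most $n_x+d$. We then show that this function is analytic and bounded on $O(\log(n/\epsilon))$ discs that cover the relevant singular values. Each disc requires $O(\log(n/\epsilon))$ Taylor terms.

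## 4. Synthesis in Nearly Linear Time

We count real arithmetic operations and elementary scalar functions at unit cost. A QR or singular value decomposition of an $a\times b$ matrix costs $O(ab\min\{a,b\})$.

### 4.1 Structured Arithmetic

A block matrix has *generators of size $k$* if it is given by its diagonal blocks, a forward recursion with $k$ states for its strictly lower part, and a backward recursion with $k$ states for its strictly upper part. By (1), $U$ has generators of size $n_x$. We assume that $\widehat\Sigma$ is given by generators of size $d$, as it is in the examples of Remark 1.

We use the following standard facts (Dewilde and van der Veen, 1998; Eidelman et al., 2014). Generator sizes add under sums and products. They are preserved by transposition, and by the Cholesky factorization and inversion of positive definite matrices and the inversion of their Cholesky factors. Each operation costs $O(T(k+n_x+n_u)^3)$. Gradients of Schatten norms can also be evaluated in this format.

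**Lemma 3.** *Let $E\ne0$ have generators of size $k$, and let $2\le s<\infty$ and $\delta\in(0,1)$. In $T\cdot\mathrm{poly}(k,n_x,n_u,s,\log(n/\delta))$ operations, one can compute $\|E\|_s$ to relative accuracy $\delta$, together with generators of size $k\cdot\mathrm{poly}(s,\log(n/\delta))$ for a matrix $G$ such that*

$$
\big\|G-\nabla\|E\|_s^2\big\|_1\le\delta\|E\|_s .
$$

Both algorithms use the dyadic partition of a triangle (Kwapień and Pełczyński, 1970; Hackbusch, 1999). It divides the causal entries into *tiles* on $\ell:=\lceil\log_2T\rceil+1$ levels. Level $0$ consists of the diagonal blocks. Level $i\ge1$ has one tile for each dyadic time interval of length $2^i$, with rows in the second half of the interval and columns in the first half. Indices beyond the horizon are omitted.

Tiles on one level have disjoint rows and disjoint columns. Every tile of $M$ is a submatrix of $M_{21}$ at some cut, so its rank is at most the order of $M$. Conversely, a matrix supported on one level, with tiles of rank at most $k$, has generators of size $k$ that can be read off from factorizations of the tiles.

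### 4.2 Conditional Gradient Method

Suppose we are given $N\ge0$ and $\lambda\ge0$ such that at most $N$ eigenvalues of $\widehat\Sigma$ exceed $\lambda$. Define

$$
\kappa_0:=1+\frac{\lambda}{\lambda_{\min}(\widehat\Sigma)+r_1/n+r_2/n^{1/p}},\qquad \kappa:=(N+1)\kappa_0 .
$$

For a sample covariance of $N$ trajectories, the choice $\lambda=0$ gives $\kappa=N+1$. For $\widehat\Sigma\succ0$, the choice $N=0$ gives $\kappa\le1+\lambda_{\max}(\widehat\Sigma)/\lambda_{\min}(\widehat\Sigma)$.

Fix $\epsilon\in(0,1)$. Set $s_1:=\bar s:=2+20\epsilon^{-1}\log n$ and $s_2:=\min\{2q,\bar s\}$. Since $\|E\|_{\bar s}\le n^{1/\bar s}\|E\|_\infty$, the smoothed objective

$$
g(E):=\mathrm{Tr}(E\widehat\Sigma E^\top)+r_1\|E\|_{s_1}^2+r_2\|E\|_{s_2}^2\quad\text{satisfies}\quad f\le g\le e^{\epsilon/10}f. \tag{4}
$$

Let $\Omega$ be the lower Cholesky factor of $I+\widehat\Sigma/(r+\lambda)$. We work with the variable $Z=E\Omega$ and the objective $\psi(Z):=g(Z\Omega^{-1})$. The feasible set is $Z^0+\mathcal L$, where $Z^0$ is $U\Omega$ with its causal entries set to zero.

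An *atom* is formed by choosing $j\ge1$ tiles on one level, placing a rank-one matrix of unit norm in each, and dividing by

$$
\nu_j:=\big(\lambda j+r_1j^{2/s_1}+r_2j^{2/s_2}\big)^{1/2}.
$$

We apply the conditional gradient method (see Jaggi, 2013) with these atoms. For $i=0,\dots,I-1$, let $G^i$ be the approximation of $\nabla\psi(Z^i)$ obtained from Lemma 3 with accuracy $\delta$, and set

$$
M^i\in\operatorname*{argmin}_{M\text{ an atom}}\langle G^i,M\rangle,\qquad Z^{i+1}:=\frac{i}{i+2}Z^i+\frac{2}{i+2}\big(Z^0+\beta M^i\big). \tag{5}
$$

The minimization requires only the leading singular triple of each tile of $G^i$, followed by sorting. Each iteration adds at most one state to the controller.

**Theorem 4.** *Let $p\in[1,\infty]$ and let the radii be arbitrary. With $\beta$ and $\delta$ chosen as in App. A.5, the method (5) yields an $\epsilon$-optimal policy after*

$$
I=O\big(\kappa^2(n_x+d)^2\epsilon^{-2}\log^{11}(n/\epsilon)\big)
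$$

*iterations. The policy has memory $I+O(n_x+d)$, and the total number of operations is*

$$
T\cdot\mathrm{poly}(n_x,n_u,d,\kappa,\log T,1/\epsilon).
$$

Theorem 1 enters by placing a near-optimal point in a polylogarithmic multiple of the convex hull of the atoms, translated by $Z^0$. We have not optimized the exponents, and make no claim about practical running times.

### 4.3 Linear Convergence

Suppose now that $r_1=0$, $p>1$, and $\lambda_-I\preceq\widehat\Sigma\preceq\lambda_+I$ with known $\lambda_\pm>0$. Put $\chi:=(\lambda_++4qr_2)/\lambda_-$. Let $\Pi_{\mathcal L}$ retain the causal entries of a matrix, and let $\mathcal H_{k'}$ replace each tile by its best approximation of rank at most $k'$. Starting from $V^0:=0$, compute

$$
V^{i+1}:=\mathcal H_{k'}\Big(V^i-\frac{1}{2\chi\lambda_-}\Pi_{\mathcal L}G^i\Big), \tag{6}
$$

where $G^i$ is the approximation of $\nabla f(U+V^i)$ obtained from Lemma 3 with accuracy $\delta$.

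**Theorem 5.** *With $k'$ and $\delta$ chosen as in App. A.6, the method (6) yields an $\epsilon$-optimal policy after $O(\chi\log(2\chi/\epsilon))$ iterations. The policy has memory $O(\chi^2(n_x+d)\log^3(n\chi/\epsilon))$, and the total number of operations is*

$$
T\cdot\mathrm{poly}\big(n_x,n_u,d,q,\chi,\log(n/\epsilon)\big).
$$

## 5. Conclusion

Ambiguity about the temporal correlation of the disturbance increases the memory of a near-optimal controller by only a squared logarithmic factor, and this factor is necessary. The same structure allows synthesis in time nearly linear in the horizon, for arbitrary time-varying systems. One gap remains. The method that covers all radii and Schatten norms is polynomial in $1/\epsilon$, while the linearly convergent method excludes mean uncertainty and $p=1$, and slows as $r_2$ grows. We do not know whether a single method can have both advantages.

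# Supplementary Material

## Appendix A. Deferred Proofs

### A.1 Two Auxiliary Lemmas

For $\alpha\ge1$, let $\varphi_\alpha(x):=\operatorname{sgn}(x)|x|^\alpha$ for real $x$, and $\varphi_\alpha(z):=z^\alpha$ for $\operatorname{Re}z>0$. For each real $x$, the divided difference

$$
\Delta_\alpha(x,z):=\frac{\varphi_\alpha(x)-\varphi_\alpha(z)}{x-z}
$$

extends to an analytic function of $z$ on the half-plane $\operatorname{Re}z>0$.

**Lemma 6.** *For real $x$ and $\operatorname{Re}z>0$:*

*(i) $|\Delta_\alpha(x,z)|\le2\alpha\max\{|x|,|z|\}^{\alpha-1}$;*

*(ii) $\operatorname{Re}\Delta_\alpha(x,z)\ge-2\alpha|z|^{\alpha-1}$;*

*(iii) $\operatorname{Re}\Delta_\alpha(x,z)\ge0$ if $\alpha|\arg z|\le1$.*

*Proof.* (i) If $x\ge0$, integrate $\varphi_\alpha'$ along the segment from $x$ to $z$. If $x<0$, use $|x-z|\ge\max\{|x|,|z|\}$.

(ii) Let $x'$ be the point of $[-|z|,|z|]$ nearest to $x$. For $x\ne z$,

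$$
\Delta_\alpha(x,z)=\frac{\varphi_\alpha(x)-\varphi_\alpha(x')}{x-z}+\Delta_\alpha(x',z)\frac{x'-z}{x-z}.
$$

The first term has nonnegative real part. Since $|x'-z|\le|x-z|$, part (i) bounds the second term.

(iii) By homogeneity, symmetry, and continuity, take $z=e^{\mathrm i\phi}$ with $0<\omega:=\alpha\phi\le1$. Then

$$
|x-z|^2\operatorname{Re}\Delta_\alpha(x,z)=(\varphi_\alpha(x)-\cos\omega)(x-\cos\phi)+\sin\omega\sin\phi .
$$

Concavity of $\log\cos$ gives $x_*:=(\cos\omega)^{1/\alpha}\le\cos\phi$. The first product is therefore negative only if $x_*<x<\cos\phi$. In that case its modulus is at most

$$
(1-\cos\omega)(1-x_*)\le\frac{(1-\cos\omega)(-\log\cos\omega)}{\alpha}\le\frac{\sin^2\omega}{\alpha}\le\sin\omega\sin\phi ,
$$

where we used $-\log\cos1<1$. ∎

The next lemma is a sequential truncation argument of the kind used for tensor trains (Oseledets, 2011).

**Lemma 7.** *Suppose that, at every cut, $Z_{21}$ is within Frobenius distance $\tau$ of a matrix of rank at most $k$. Then some $\widehat Z\in Z+\mathcal L$ of order at most $k$ satisfies $\|\widehat Z-Z\|_2\le T\tau$.*

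*Proof.* Visit the cuts in increasing order, and replace the current $(2,1)$ block by its rank-$k$ singular value truncation. This operation can be written as right multiplication of the block by an orthogonal projection $\Pi$, and also as left multiplication by an orthogonal projection $\Pi'$.

At a later cut, it multiplies the $(2,1)$ block on the right by $\mathrm{diag}(\Pi,I)$. At an earlier cut, it multiplies that block on the left by $\mathrm{diag}(I,\Pi')$. No singular value at any cut increases. Hence each step changes the matrix by at most $\tau$ and preserves the rank bounds already obtained. ∎

### A.2 Proof of Theorem 1

With $g$ as in (4), we prove the stronger bound

$$
g(\widehat E)\le(1+\epsilon/2)f^\star . \tag{7}
$$

**(Step 1) Regularization.** Dividing $(\widehat\Sigma,r_1,r_2)$ by $r$, we may assume $r=1$. Put $\epsilon':=\epsilon/10$, $\rho:=\epsilon'/n$, $\Sigma:=\widehat\Sigma+\rho I$, and

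$$
h(E):=g(E)+\rho\|E\|_2^2 .
$$

Since $\rho\|E\|_2^2\le\epsilon'\|E\|_\infty^2\le\epsilon'f(E)$, we have $g\le h\le(e^{\epsilon'}+\epsilon')f$.

Let $E$ minimize $h$ over $U+\mathcal L$. If $E=0$, there is nothing to prove. Otherwise rescale $U$ so that $\|E\|_\infty=1$, which preserves (3). Then $h^\star:=h(E)\ge1$. The gradient of $h$ at $E$ is $2E(\Sigma+W)$, where

$$
W:=\sum_{i=1}^2\theta_i(E^\top E)^{s_i/2-1},\qquad \theta_i:=r_i\|E\|_{s_i}^{2-s_i}\le r_i .
$$

Thus $\theta_1+\theta_2\le1$ and $0\preceq W\preceq I$.

Let $\Gamma$ be the lower Cholesky factor of $\Sigma$, and put $Z:=E\Gamma$, so that $\|Z\|_2^2\le h^\star$. Fix a cut and define

$$
F:=E_{22}\Sigma_{21}\Sigma_{11}^{-1},\qquad Y:=E_{21}+F .
$$

Then $\operatorname{rank}F\le d$ and $Z_{21}=Y\Gamma_{11}$. Since $\|\Gamma_{11}^{-1}\|_\infty\le\rho^{-1/2}$, we also have

$$
\|F\|_\infty\le\|Y\|_\infty+1\le2\sqrt{h^\star/\rho}.
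$$

Every entry of the $(2,1)$ block is free, so optimality gives

$$
Y\Sigma_{11}+(EW)_{21}=0. \tag{8}
$$

**(Step 2) An identity along the singular vectors of $E_{22}$.** Let $\alpha_i:=s_i-1$ and $\varphi:=\theta_1\varphi_{\alpha_1}+\theta_2\varphi_{\alpha_2}$. Define

$$
\mathbf E:=\begin{bmatrix}0&E\\E^\top&0\end{bmatrix},\qquad D(z):=\sum_{i=1}^2\theta_i\Delta_{\alpha_i}(\mathbf E,z),
$$

using the functional calculus of the symmetric matrix $\mathbf E$. Because $\varphi$ is odd,

$$
\varphi(\mathbf E)=\begin{bmatrix}0&EW\\(EW)^\top&0\end{bmatrix}.
$$

The cut splits $\mathbb R^m\oplus\mathbb R^n$ into four components: past rows, future rows, past columns, and future columns. Let $J_1$ and $J_2$ be the isometric embeddings of the past rows and past columns, respectively.

Let $(\sigma_j,a_j,b_j)$ be the singular triples of $E_{22}$ with $\sigma_j>0$, so that $E_{22}b_j=\sigma_ja_j$ and $E_{22}^\top a_j=\sigma_jb_j$. There are at most $n$ of them, and $\sigma_j\le1$. For $\xi:=(0,a_j,0,b_j)$, direct multiplication gives

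$$
(\mathbf E-\sigma_jI)\xi=J_1E_{12}b_j+J_2E_{21}^\top a_j=J_2Y^\top a_j-Ha_j,
$$

where

$$
H:=J_2F^\top-J_1E_{12}\sum_jb_ja_j^\top .
$$

By (3) and Step 1, $\operatorname{rank}H\le n_x+d$ and $\|H\|_\infty\le3\sqrt{h^\star/\rho}$.

Apply $J_2^\top$ to the identity $\varphi(\mathbf E)\xi-\varphi(\sigma_j)\xi=D(\sigma_j)(\mathbf E-\sigma_jI)\xi$. We have $J_2^\top\xi=0$, and (8) gives $J_2^\top\varphi(\mathbf E)\xi=-\Sigma_{11}Y^\top a_j$. Therefore

$$
\big(\Sigma_{11}+J_2^\top D(\sigma_j)J_2\big)Y^\top a_j=J_2^\top D(\sigma_j)Ha_j .
$$

Since $\varphi$ is increasing, $D(\sigma_j)\succeq0$, and we can solve this equation. Using $Z_{21}=Y\Gamma_{11}$, we obtain

$$
Z_{21}^\top a_j=\Theta(\sigma_j)Ha_j,\qquad \Theta(z):=\big(I+\Gamma_{11}^{-1}J_2^\top D(z)J_2\Gamma_{11}^{-\top}\big)^{-1}\Gamma_{11}^{-1}J_2^\top D(z). \tag{9}
$$

**(Step 3) Analyticity of $\Theta$.** Let $\Lambda:=\log(4\bar s/\rho)$. For $\alpha\in\{\alpha_1,\alpha_2\}$, define the nondecreasing function

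$$
\varrho_\alpha(\zeta):=\begin{cases}\min\{1/2,\,1/\alpha\},&0\le\zeta<4\Lambda/\alpha,\\ \min\{1/2,\,\zeta/2\},&\zeta\ge4\Lambda/\alpha .\end{cases}
$$

Fix $\zeta_0\ge0$ and put $\varrho:=\min_i\varrho_{\alpha_i}(\zeta_0)$. Let $z=e^{-\zeta}$, where $\zeta$ is complex and $|\zeta-\zeta_0|\le\varrho$. Then $\operatorname{Re}z>0$. We claim that, for both exponents and all $x\in[-1,1]$,

$$
\operatorname{Re}\Delta_\alpha(x,z)\ge-\rho/2,\qquad|\Delta_\alpha(x,z)|\le2e\bar s. \tag{10}
$$

If $\alpha\varrho\le1$, then $\alpha|\arg z|\le1$ and $|z|\le e^{1/\alpha}$, so Lemma 6(i) and (iii) apply. If $\alpha\varrho>1$, then necessarily $\alpha>2$, $\zeta_0\ge4\Lambda/\alpha$, and $\varrho\le\zeta_0/2$. Hence

$$
|z|^{\alpha-1}\le e^{-\alpha\zeta_0/4}\le\rho/(4\bar s),
$$

and Lemma 6(i) and (ii) apply. This proves (10).

By (10), the Hermitian part of $D(z)$ is at least $-(\rho/2)I$. The matrix inverted in (9) therefore has Hermitian part at least $I/2$, and its inverse has norm at most two. Thus $\zeta\mapsto\Theta(e^{-\zeta})$ is analytic on the disc, with spectral norm at most $4e\bar s/\sqrt\rho$.

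Set

$$
\delta:=\frac{\epsilon'\rho^{3/2}}{100\,\bar s\,n^{3/2}},\qquad \nu:=\lceil\log_2(1/\delta)\rceil .
$$

By Cauchy's estimate, the first $\nu$ Taylor terms at $\zeta_0$ approximate $\Theta(e^{-\zeta})$ on $[\zeta_0,\zeta_0+\varrho/2]$ with error at most $8e\bar s\delta/\sqrt\rho$. Their coefficients are real.

For each exponent $\alpha$, partition $[0,\log(1/\delta)]$ by the steps $\zeta\mapsto\zeta+\varrho_\alpha(\zeta)/2$. At most $16\Lambda+1$ steps are needed to pass $4\Lambda/\alpha$. A further $O(\log\bar s)$ geometric steps suffice to pass $1$, after which every step has length $1/4$. The common refinement of the two partitions thus has $O(\log(n/\epsilon))$ intervals. Since $\varrho_\alpha$ is nondecreasing, the Taylor estimate holds on each of them.

**(Step 4) Low-rank approximation at one cut.** Group the indices with $\sigma_j>\delta$ according to the interval containing $\zeta_j:=\log(1/\sigma_j)$. Consider a group $\mathcal I$ with left endpoint $\zeta_0$ and Taylor coefficients $\Theta_0,\dots,\Theta_{\nu-1}$. The matrix

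$$
\sum_{i=0}^{\nu-1}\Theta_iH\sum_{j\in\mathcal I}(\zeta_j-\zeta_0)^ia_ja_j^\top
$$

has rank at most $\nu(n_x+d)$. By (9), on each $a_j$ with $j\in\mathcal I$ it differs from $Z_{21}^\top$ by at most $24e\bar s\delta\sqrt{h^\star}/\rho$.

Let $\Pi_0$ project onto the orthogonal complement of $\{a_j:\sigma_j>\delta\}$. Substituting $E_{21}=Y-F$ into (8) gives

$$
\Pi_0Z_{21}=\big(\Pi_0FW_{11}-\Pi_0E_{22}W_{21}\big)(\Sigma_{11}+W_{11})^{-1}\Gamma_{11}.
$$

The term containing $F$ has rank at most $d$. The other term has Frobenius norm at most $\delta\sqrt{n/\rho}$, because $\|\Pi_0E_{22}\|_2\le\delta\sqrt n$ and $\|(\Sigma_{11}+W_{11})^{-1}\Gamma_{11}\|_\infty\le\rho^{-1/2}$.

Adding these approximations shows that $Z_{21}$ is within Frobenius distance

$$
\tau:=70\,\bar s\,\delta\sqrt{nh^\star}/\rho
$$

of a matrix of rank at most $k=O((n_x+d)\log^2(n/\epsilon))$. Neither $\tau$ nor $k$ depends on the cut.

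**(Step 5) All cuts simultaneously.** Let $\widehat Z$ be given by Lemma 7, and put $\widehat E:=\widehat Z\Gamma^{-1}$. Since $\Gamma^{-1}$ is lower triangular, $\widehat E\in U+\mathcal L$. At every cut,

$$
\widehat E_{21}=\widehat Z_{21}\Gamma_{11}^{-1}+\widehat Z_{22}(\Gamma^{-1})_{21},
$$

and $\operatorname{rank}(\Gamma^{-1})_{21}=\operatorname{rank}\Sigma_{21}\le d$. Thus $\widehat E$ has order at most $k+d$.

The function $\sqrt h$ is a norm, and $h(X)\le(1+1/\rho)\|X\Gamma\|_2^2$ for all $X$. Using $T\le n$,

$$
\sqrt{h(\widehat E)}\le\sqrt{h^\star}+\sqrt{2/\rho}\;T\tau\le(1+\epsilon')\sqrt{h^\star}.
$$

Hence $g(\widehat E)\le(1+\epsilon')^2(e^{\epsilon'}+\epsilon')f^\star\le(1+\epsilon/2)f^\star$, which is (7). ∎

### A.3 Proof of Theorem 2

**(Step 1) The instance.** Fix an integer $k\ge2$. Let $T:=2k^2$ and $\gamma:=1-1/T$, and define

$$
a_t:=\frac{e^{-(t\bmod k^2)/k}}{2T},\qquad a:=\frac{e^{-k}}{2T},\qquad \sigma:=\frac{e^{-5k}}{8T},\qquad b:=\frac{a^2\sigma^2}{80T^3}.
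$$

Take

$$
B_t:=\begin{bmatrix}a_t\\ b\end{bmatrix},\quad \bar A:=\begin{bmatrix}0&1/T\\0&\gamma\end{bmatrix},\quad A_t:=(I-B_tB_t^\top)^{-1}\bar A,\quad R_t:=1-|B_t|^2,\quad Q_t:=I-A_t^\top\bar A,
$$

and $Q_T:=I$. Since $\|\bar A\|_\infty^2\le1-|B_t|^2$, we have $Q_t\succeq0$. The Riccati recursion gives $P_t=I$, $S_t=1$, and $\bar A_t=\bar A$. Choose $\widehat\Sigma=0$, $r_1=0$, $r_2=1$, and $p=2$, so that $f(E)=\|E\|_4^2$.

In this proof, $X_{ts}$ denotes the entry of $X$ in row $t$ and in the column of the first coordinate of $w_s$, for $0\le s<T$. This entry is causal exactly when $s<t$. We write $X_t'$ for the remaining entries of row $t$.

For $s\ge t$, the coefficient of $w_s$ in $(Uw)_t$ is $(\bar A^{s-t}B_t)^\top$. Thus $U=U_0+bU_1$, where the only nonzero entries of $U_0$ are $(U_0)_{tt}=a_t$, and

$$
(U_1)_{tt}=0,\qquad (U_1)_{ts}=\gamma^{s-t-1}/T\quad(s>t),\qquad \|U_1\|_2\le T .
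$$

**(Step 2) Second-order expansion.** For $V\in\mathcal L$, put $X:=bU_1+V$ and $\Phi(V):=\|U+V\|_4^4$. Since $X_{tt}=0$, the expansion about $U_0$ has no linear term. If $\|X\|_2\le1$, then

$$
\big|\Phi(V)-\|U_0\|_4^4-\mathcal Q(V)\big|\le5\|X\|_2^3, \tag{11}
$$

where

$$
\mathcal Q(V):=2\sum_{t,s}\big[(a_t^2+a_s^2)X_{ts}^2+a_ta_sX_{ts}X_{st}\big]+2\sum_ta_t^2|X_t'|^2 .
$$

The function $\mathcal Q$ is separable in the causal entries. Its minimizer $\widetilde V$ has

$$
\widetilde V_{ts}=-\frac{b\,\gamma^{t-s-1}}{T}\cdot\frac{a_ta_s}{a_t^2+a_s^2}\qquad(s<t),
$$

and all other entries zero. Moreover, $\mathcal Q(V)\ge\mathcal Q(\widetilde V)+2a^2\|V-\widetilde V\|_2^2$ and $\|\widetilde V\|_2\le b$.

On the ball $\|V-\widetilde V\|_2\le b\sigma$, we have $\|X\|_2\le2Tb$. On its boundary, (11) therefore gives

$$
\Phi(V)-\Phi(\widetilde V)\ge2a^2b^2\sigma^2-80T^3b^3=a^2b^2\sigma^2. \tag{12}
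$$

By convexity, the same lower bound holds outside the ball.

**(Step 3) The rank of $\widetilde V$.** At the cut $k^2$, consider the submatrix of $\widetilde V_{21}$ with $t=k^2+i$ and $s=j$, where $0\le i,j<k^2$. Its entries are

$$
-\frac b{2T}\,\gamma^{i}\,\operatorname{sech}\!\Big(\frac{i-j}{k}\Big)\,\gamma^{k^2-1-j}.
$$

By Poisson summation, the Toeplitz matrix in the middle has symbol

$$
\sum_{l\in\mathbb Z}\pi k\operatorname{sech}\!\Big(\frac{\pi k(\omega+2\pi l)}2\Big)\ge\pi k\operatorname{sech}(\pi^2k/2)\ge e^{-5k}\qquad(|\omega|\le\pi).
$$

Its eigenvalues are therefore at least $e^{-5k}$. Since $\gamma^T\ge1/4$, all singular values of the submatrix are at least $b\sigma$.

Every $V$ of order less than $k^2$ thus satisfies $\|V-\widetilde V\|_2\ge b\sigma$. Using (12) and $\Phi(\widetilde V)\le1$, we obtain

$$
f(U+V)/f^\star\ge\sqrt{1+a^2b^2\sigma^2}>1+e^{-C'k}
$$

for an absolute constant $C'\ge2$.

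A policy with memory $k_0$ produces a matrix $V$ of order at most $k_0+2$, because $(x_t,\eta_t)$ is a state for the map $w\mapsto v$. Its worst-case expected regret is at least $f(U+V)$. Taking $k:=\lfloor\log(1/\epsilon)/C'\rfloor$ shows that every $\epsilon$-optimal affine policy has $k_0\ge k^2-2$. ∎

### A.4 Proof of Lemma 3

We use a rational approximation with geometrically spaced poles, in the tradition of Newman (1964). Write $s/2-1=j+a$, where $j$ is an integer and $a\in[0,1)$. Let $\delta_1\in(0,1)$ be a power of two. If $a>0$, then

$$
c^a=\frac{\sin\pi a}{\pi}\int_0^\infty\frac{c}{c+\tau}\,\tau^{a-1}\,d\tau\qquad(0\le c\le1).
$$

Replace the kernel $c/(c+\tau)$ by $1$ for $\tau<\delta_1^2$, and by $c/\tau$ for $\tau>1/\delta_1$. On each remaining dyadic interval $[\tau_0/2,\tau_0]$, replace it by the first $\log_2(1/\delta_1)$ terms of

$$
\frac c{c+\tau}=\sum_{i\ge0}\frac{c\,(\tau_0-\tau)^i}{(c+\tau_0)^{i+1}} .
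$$

Integration yields a rational function $\phi(c)$ with $O(\log^2(1/\delta_1))$ ter:ms, negative poles, and explicitly computable coefficients.

The last two replacements have relative error at most $\delta_1$. For the first, use $x\tau/(x^2+\tau)\le\sqrt\tau/2$ and the fact that the measure gives $[0,1]$ mass $\sin(\pi a)/(\pi a)\le1$. Consequently,

$$
|x\phi(x^2)-x^{1+2a}|\le2\delta_1\qquad(0\le x\le1).
$$

If $a=0$, take $\phi:=1$.

Scale $E$ so that $\|E\|_2=1$, and hence $\|E\|_\infty\ge n^{-1/2}$. Compute $G_0:=E(E^\top E)^j\phi(E^\top E)$ by structured arithmetic. Then

$$
\big\|G_0-E(E^\top E)^{s/2-1}\big\|_1\le2n\delta_1\|E\|_\infty^{2j}\le2n^{5/2}\delta_1\|E\|_s^{s-1}.
$$

Thus $\langle G_0,E\rangle$ approximates $\|E\|_s^s$ to relative accuracy $2n^{5/2}\delta_1$. Since $\nabla\|E\|_s^2=2\|E\|_s^{2-s}E(E^\top E)^{s/2-1}$, the matrix

$$
G:=2\langle G_0,E\rangle^{2/s-1}G_0
$$

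approximates this gradient with nuclear-norm error $O(n^{7/2}\delta_1)\|E\|_s$. Choose $\delta_1$ to be a sufficiently small constant multiple of $\delta n^{-7/2}$, rounded down to a power of two, and undo the scaling. The size and operation bounds follow from Sec. 4.1. ∎

### A.5 Proof of Theorem 4

We may assume $U\ne0$. Ball et al. (1994) proved that, for $s\ge2$,

$$
\|E+X\|_s^2+\|E-X\|_s^2\le2\|E\|_s^2+2(s-1)\|X\|_s^2 .
$$

Bounding $\|E-X\|_s^2$ below by its linearization gives

$$
\|E+X\|_s^2\le\|E\|_s^2+\big\langle\nabla\|E\|_s^2,X\big\rangle+2s\|X\|_s^2. \tag{13}
$$

**(Step 1) Comparison of norms.** Define the unitarily invariant norm

$$
\|Z\|_\diamond^2:=\lambda\|Z\|_2^2+r_1\|Z\|_{s_1}^2+r_2\|Z\|_{s_2}^2 .
$$

Every atom has unit norm. We claim that

$$
\|Z\|_\diamond^2/\kappa_0\le\psi(Z)\le(N+1)\|Z\|_\diamond^2\qquad\text{for all }Z. \tag{14}
$$

Write $Z=E\Omega$. For $s\ge2$, the triangle inequality in the Schatten $s/2$-norm, applied to $ZZ^\top$, gives

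$$
\|Z\|_s^2\le\|E\|_s^2+\frac{\mathrm{Tr}(E\widehat\Sigma E^\top)}{r+\lambda}.
$$

Hence $\|Z\|_\diamond^2\le g(E)+\lambda\|E\|_2^2$. Hölder's inequality gives

$$
g(E)\ge f(E)\ge\big(\lambda_{\min}(\widehat\Sigma)+r_1/n+r_2/n^{1/p}\big)\|E\|_2^2,
$$

which proves the left inequality in (14). The right inequality follows from $\|\Omega^{-1}\|_\infty\le1$ and

$$
\mathrm{Tr}(E\widehat\Sigma E^\top)\le\lambda\|E\|_2^2+N\|E\widehat\Sigma E^\top\|_\infty\le\lambda\|Z\|_2^2+N(r+\lambda)\|Z\|_\infty^2 .
$$

**(Step 2) Atomic decomposition.** Let $\widehat E$ satisfy (7), and put $\widehat Z:=\widehat E\Omega$. Since $\operatorname{rank}\Omega_{21}\le d$, the order of $\widehat Z$ is at most $k:=k_\epsilon+d$.

Restriction to one level does not increase a unitarily invariant norm. Indeed, it is an average of maps $M\mapsto D_1MD_2$ with diagonal contractions $D_1,D_2$, obtained by assigning an independent random sign to each tile. Splitting every tile by its singular value decomposition therefore writes $\widehat Z-Z^0$ as a sum of at most $\ell k$ matrices. Each is supported on one level, has tiles of rank at most one, and has $\diamond$-norm at most $\|\widehat Z\|_\diamond$.

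Consider one summand, and let $c_1\ge c_2\ge\cdots$ be the norms of its tiles, extended by zeros. It is a nonnegative combination of atoms with total weight

$$
\sum_j(c_j-c_{j+1})\nu_j=\sum_jc_j(\nu_j-\nu_{j-1})\le\|\widehat Z\|_\diamond\sum_{j=1}^T\frac1j\le\ell\|\widehat Z\|_\diamond .
$$

Here $\nu_0:=0$, and we used $c_j\nu_j\le\|\widehat Z\|_\diamond$ and the fact that $\nu_j/j$ is nonincreasing.

Let $\mathcal B$ be the convex hull of the atoms, which is symmetric about zero. We have shown that $\widehat Z\in Z^0+\beta\mathcal B$ whenever $\beta\ge\ell^2k\|\widehat Z\|_\diamond$.

**(Step 3) Parameters.** By (7), (14), and the feasibility of $Z^0$,

$$
\|\widehat Z\|_\diamond^2\le2\kappa_0f^\star\le2\kappa_0\psi(Z^0)\le2\kappa\|Z^0\|_\diamond^2 .
$$

Removing the $\ell$ levels from $\widehat Z$ also gives $\|Z^0\|_\diamond\le2\ell\|\widehat Z\|_\diamond$.

Use Lemma 3 to choose $\beta$ between $\ell^2k\sqrt{2\kappa}\,\|Z^0\|_\diamond$ and twice this number. Then $\widehat Z\in Z^0+\beta\mathcal B$, $\|Z^0\|_\diamond\le\beta$, and

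$$
(N+1)\beta^2\le\Xi f^\star,\qquad \Xi:=64\,\ell^6k^2\kappa^2 .
$$

Set $\delta:=\epsilon/(16\Xi)$ and $I:=\lceil128\,\bar s\,\Xi/\epsilon\rceil$. Any known upper bound on $\kappa$ may be used in these choices.

**(Step 4) Convergence.** All iterates lie in $Z^0+\beta\mathcal B$. This set has diameter at most $2\beta$, and its elements have norm at most $2\beta$. By Lemma 3, $\|\Omega^{-1}\|_\infty\le1$, and the Cauchy–Schwarz inequality,

$$
|\langle G^i-\nabla\psi(Z^i),X\rangle|\le\delta\|Z^i\|_\diamond\|X\|_\diamond\qquad\text{for all }X .
$$

Put $e_i:=\psi(Z^i)-\psi(\widehat Z)$. The choice of $M^i$ and the convexity of $\psi$ give

$$
\langle\nabla\psi(Z^i),Z^0+\beta M^i-Z^i\rangle\le-e_i+4\delta\beta^2 .
$$

With $\gamma_i:=2/(i+2)$, inequalities (13) and (14) now yield

$$
e_{i+1}\le(1-\gamma_i)e_i+4\gamma_i\delta\beta^2+8\gamma_i^2\bar s(N+1)\beta^2 .
$$

By induction, for $i\ge1$,

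$$
e_i\le4\delta\beta^2+\frac{32\,\bar s(N+1)\beta^2}{i+2}.
$$

Thus $e_I\le\epsilon f^\star/2$. By (4) and (7), $f(Z^I\Omega^{-1})\le(1+\epsilon)f^\star$.

**(Step 5) Operation count.** The matrices $Z^0$, $\Omega$, and $\Omega^{-1}$ have generators of size $O(n_x+d)$, and each atom has generators of size one. Hence $Z^i\Omega^{-1}$ has generators of size $i+O(n_x+d)$. Lemma 3 and the chain rule give generators for $G^i$ of size $\mathrm{poly}(I,n_x,d,\bar s,\log(n/\delta))$.

Running the generator recursions over a tile writes that tile as a product of two thin matrices, in time linear in its side length. Two QR decompositions and one small singular value decomposition then give its singular triples. Over all tiles, this costs $T\ell$ times a polynomial in $n_x$, $n_u$, and the generator size.

On each level, sort the leading singular values of the tiles as $\sigma_1\ge\sigma_2\ge\cdots$. A minimizing atom is found by maximizing $(\sigma_1+\dots+\sigma_j)/\nu_j$ over $j$ and over the levels, and using the corresponding singular vectors with a negative sign.

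Summing over the iterations proves the operation bound. The causal generators of $Z^I\Omega^{-1}$ provide the filter, and the offset requires one structured matrix-vector product. ∎

### A.6 Proof of Theorem 5

We first show that truncation to a sufficiently large rank is almost nonexpansive relative to a low-rank matrix. This use of excess rank follows Jain et al. (2014).

Let $\operatorname{rank}\widehat M\le k<k'$. Let $M'$ be the rank-$k'$ truncation of $M$, and put $X:=M-M'$ and $e:=\|M-\widehat M\|_2$. By the Eckart–Young theorem, $\|X\|_2\le e$ and $\|X\|_\infty\le e/\sqrt{k'-k}$.

Compress $\widehat M$ to the orthogonal complements of the retained left and right singular spaces of $M$. The result has rank at most $k$, has Frobenius norm at most $\|X\|_2+e\le2e$, and has the same inner product with $X$ as $\widehat M$ does. Therefore

$$
\|M'-\widehat M\|_2^2=e^2-\|X\|_2^2+2\langle X,\widehat M\rangle\le\Big(1+4\sqrt{\tfrac{k}{k'-k}}\Big)e^2. \tag{15}
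$$

Assume $U\ne0$, and set

$$
\epsilon_0:=\frac{\epsilon}{144\chi^3},\qquad\delta:=\sqrt{\epsilon_0},\qquad k:=k_{\epsilon_0},\qquad k':=k+\lceil16\chi^2k\rceil,\qquad b:=\sqrt{f^\star/\lambda_-}.
$$

The function $f$ is $2\lambda_-$-strongly convex in the Frobenius norm. By (13), it is $2\chi\lambda_-$-smooth. The exact gradient step in (6), before truncation, is therefore a contraction with factor $1-1/\chi$. It fixes the minimizer $E^\star$ of $f$ over $U+\mathcal L$.

Let $\widehat E$ be given by Theorem 1 with accuracy $\epsilon_0$. Strong convexity gives $\|\widehat E-E^\star\|_2\le\delta b$. Put $e_i:=\|U+V^i-\widehat E\|_2$. Then $e_0\le\|\widehat E\|_2\le\sqrt2\,b$.

If $e_i\le\sqrt2\,b$, then $\|U+V^i\|_2\le3b$, and the gradient error changes the step by at most $\delta b$. Applying (15) to every tile gives

$$
e_{i+1}\le\Big(1+\frac1{2\chi}\Big)\Big[\Big(1-\frac1\chi\Big)e_i+3\delta b\Big]\le\Big(1-\frac1{2\chi}\Big)e_i+5\delta b .
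$$

Since $10\chi\delta\le1$, the bound $e_i\le\sqrt2\,b$ persists for all $i$.

After $I:=\lceil2\chi\log(2/\delta)\rceil$ iterations, we have $\|U+V^I-E^\star\|_2\le12\chi\delta b$. Smoothness then gives

$$
f(U+V^I)-f^\star\le\chi\lambda_-(12\chi\delta b)^2=\epsilon f^\star .
$$

Every $V^i$ has order at most $\ell k'$ and generators of that size. Its gradient is computed by Lemma 3, and its tiles are truncated using the factorizations in Step 5 of App. A.5. This proves the memory and operation bounds. ∎
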